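# Cluster-Aided Prediction from Short Trajectories: A Sharp Threshold for Generic Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-aided predictors forecast the next location of a user from the trajectories of a whole population. When trajectories have bounded length, different populations can generate identically distributed data. The guarantee given for the predictor CAMP by Jeong, Leconte and Proutiere only bounds its limiting error by the disagreement between these populations. We study when this error actually vanishes. Consider $L$ locations, trajectories of maximal length $n\ge5$, and $r\ge2$ clusters with generic weights and Markov kernels, and let the number of users grow. For fixed $n$ and large $L$, there is a sharp threshold at $r=(1+o(1))L^{n-2}$. Below it, CAMP, run with exact posterior computations and a fixed number of updates, converges to the Bayes predictor without knowing $r$. Above it, no predictor recovers the Bayes predictive probabilities. The positive result covers populations that the data do not identify. It rests on a phase transition for Dirichlet process mixtures of polynomial models on a finite sample space: the posterior selects a generic $r$-cluster population whenever no other one fits the data and the concentration parameter is below the codimension of the $r$-cluster model.

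## I. Introduction

A predictor that uses only one user's past needs a long history. Jeong, Leconte and Proutiere [1] proposed to make up for short histories with a large population. Their algorithm, CAMP, fits a Dirichlet process (DP) mixture of Markov chains to all trajectories, repeatedly refits the parameters of the DP, and predicts from the resulting posterior.

Their analysis lets the number of users grow while trajectory lengths stay bounded. The data then reveal only finitely many moments of the distribution $\mu$ of the users' kernels. For a fixed DP prior, they bound the limiting error by the largest error of a distribution with the same moments. We call this quantity the *identification gap*. Their bound makes no use of clusters, and it leaves open the question behind the method: how many types of users can be handled with trajectories of a given length?

We answer this question for generic clusters, in the same large-population regime. Our contributions are as follows.

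- We locate the threshold (Theorem 4). With $L$ locations and trajectories of maximal length $n\ge5$, CAMP with exact posterior computations converges to the Bayes predictor for almost every population of $2\le r\le(1-o(1))L^{n-2}$ clusters. Beyond $(1+o(1))L^{n-2}$ clusters, every predictor fails to recover the predictive probabilities for almost every population. Here $n$ is fixed and $o(1)$ refers to $L\to\infty$. The analysis includes any fixed number of CAMP's data-dependent updates.
- We show that the positive result does not follow from identification (Proposition 2). The gap is positive on an open set of populations once $r$ is of order $L^{\lfloor(n-1)/2\rfloor}\log L$, roughly the square root of the threshold.
- We explain why CAMP succeeds nonetheless (Theorem 3). In polynomial mixture models on a finite sample space, the DP posterior selects the sparsest explanation of the data when that explanation is generic and unique, and the concentration parameter is below an explicit value.

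## II. Related Work

Gupta, Kumar and Vassilvitskii [2] recover mixtures of Markov chains from three consecutive locations under rank conditions, with at most $L/2$ components. Spaeh and Tsourakakis [3] relax their connectivity assumptions. The methods of [4], [5], [6] use trajectories long enough to classify individual users, which is impossible in our regime. For latent class models, Allman, Matias and Rhodes [7] obtain generic identifiability from about $2\log_L r$ observations. Our threshold corresponds to a length of about $\log_L r+2$. Its algebraic part uses the stationarity argument of Taveira Blomenhofer and Casarotti [8] and a theorem of Massarenti and Mella [9].

On the Bayesian side, Rousseau and Mengersen [10] show that overfitted finite mixtures empty their extra components when the Dirichlet parameters are small. Nguyen [11] gives contraction rates for mixing measures. The closest result to Theorem 3 is that of Ascolani [12], who proves that the DP posterior adapts to a finite mixture of location densities. The exponent in our lower bound on prior mass also appears there. These works rely on the law of the data determining the mixing measure within the fitted model. Here an infinite-dimensional set of distant measures may fit the data exactly.

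In partially identified models, the posterior usually remains spread over the identified set [13]. For binomial data, the partial identification of the Bayes rule is quantified in [14]. Doob's theorem gives almost-everywhere consistency for priors that charge finite mixtures [15], but the DP gives them probability zero. The idea of comparing explanations through the exponents of their prior masses is familiar from singular learning theory [16].

## III. Models and Objectives

### A. Collected Data

There are $N$ users and $L\ge3$ locations. A trajectory is a sequence $x=(x_1,\dots,x_k)$ of $k\le n$ locations, with consecutive locations distinct. The pairs (length, first location) are i.i.d. across users and independent of their kernels. Their law $\pi$ satisfies $\pi(n,i)>0$ for every $i$. Let $\mathcal X$ be the set of trajectories with $\pi(k,x_1)>0$, and let $x^u$ be the trajectory of user $u$.

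### B. Mobility Models

Since self-transitions are never recorded, we let $\Theta$ be the set of stochastic matrices with zero diagonal. (The parameter space of [1] also allows diagonal entries.) It is a convex body of dimension $d=L(L-2)$. A user with kernel $\theta$ produces $x$ with probability
$$\varphi_x(\theta)=\pi(k,x_1)P_\theta(x),\qquad P_\theta(x)=\prod_{t<k}\theta_{x_tx_{t+1}}.$$
The kernels $\theta^u$ are drawn independently from an unknown prior $\mu$. The trajectories are therefore i.i.d. with law $m(\mu)=\int\varphi\,d\mu$.

Let $E$ be the linear span of $\varphi(\Theta)$, and write $\dim E=D+1$. The set $\mathcal K$ of all laws $m(\nu)$ is convex, of dimension $D$.

### C. Clusters and Objectives

The Bayes predictor is
$$b_\mu(j\mid x)=\frac{\int\theta_{x_kj}P_\theta(x)\,\mu(d\theta)}{\int P_\theta(x)\,\mu(d\theta)}.$$
A predictor is *Bayes-consistent* at $\mu$ if its estimate of $b_\mu(\cdot\mid x^1)$ has an error tending to zero in probability as $N\to\infty$. The identification gap is
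$$\operatorname{gap}(\mu)=\sup_{\nu:\,m(\nu)=m(\mu)}\ \max_{x\in\mathcal X,\,j}\,|b_\nu(j\mid x)-b_\mu(j\mid x)|.$$

An *$r$-cluster prior* is a measure $\mu=\sum_{j\le r}w_j\delta_{\theta_j}$ with positive weights and distinct atoms in the interior of $\Theta$. Its parameter $\xi=(w_j,\theta_j)_j$ ranges over an open set $\Omega_r$ of dimension
$$s=r(d+1)-1.$$
We write $m(\xi)$ for its law, and "almost every" refers to Lebesgue measure on $\Omega_r$. We call $\mu$ *$r$-identifiable* if no other prior with at most $r$ atoms has law $m(\mu)$. Define
$$r_-(n)=(L-3)(L-4)\cdots(L-n)-(L-1)(L-2),\qquad r_+(n)=L(L-1)^{n-3}.$$
For fixed $n\ge5$, both are $(1+o(1))L^{n-2}$ as $L\to\infty$.

**Lemma 1.** *If $n\ge5$, $L\ge n+3$ and $1\le r\le r_-(n)$, then almost every $r$-cluster prior is $r$-identifiable.*

**Proposition 2.** *For each $n\ge3$ there is a constant $C_n$ with the following property. If $r\ge C_nL^{\lfloor(n-1)/2\rfloor}\log L$, then $m(\mu)$ lies in the relative interior of $\mathcal K$ for a nonempty open set of $r$-cluster priors. All these priors have $\operatorname{gap}(\mu)>0$.*

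*Proofs.* See Appendices A and B. □

Between these two bounds on $r$, there are thus populations whose data have a unique sparsest explanation, together with other exact explanations that predict differently.

## IV. Bayesian Non-parametric Inference

### A. Dirichlet Process Mixture Model

The fitted model draws a random measure $P\sim DP(\alpha,G)$ [17], then the kernels $\theta^u$ independently from $P$, and then the trajectories. Users with the same kernel form a cluster. The measure $P$ has infinitely many atoms when $G$ is continuous. We write $\rho(P)$ for its mass outside its $r$ largest atoms, and $W$ for the Wasserstein distance of order one.

### B. The CAMP Predictor

CAMP [1] starts with $\alpha_1=1$ and $G_1$ uniform on $\Theta$. In round $k<K$, it draws $B$ independent partitions $\mathcal C_1,\dots,\mathcal C_B$ of the users from the posterior under $DP(\alpha_k,G_k)$. It then sets
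$$G_{k+1}=\frac1B\sum_{b=1}^B\sum_{c\in\mathcal C_b}\frac{|c|}{N}\,G_k(\cdot\mid x^c),\qquad \sum_{i=1}^N\frac{\alpha_{k+1}}{\alpha_{k+1}+i-1}=\frac1B\sum_{b=1}^B|\mathcal C_b|. \tag{1}$$
Here $G_k(\cdot\mid x^c)$ is the posterior of a single kernel given the trajectories in $c$. If the second equation has no solution in $(0,\infty)$, any convention may be used, since this event will have vanishing probability.

The prediction for user $u$ is the relevant row of the posterior mean of $\theta^u$ under $DP(\alpha_K,G_K)$. Equivalently, it is the posterior mean of $b_P(\cdot\mid x^u)$.

We assume that the partitions are exact posterior samples and that this last mean is computed exactly. Replacing it by an average over $B$ partitions, as in [1], adds a centred error of variance at most $1/(4B)$ to each entry.

## V. Consistency of the CAMP Predictor

We begin with a fixed DP prior. The following theorem is not specific to Markov chains, and the definitions of $D$, $s$, $\mathcal K$ and $\Omega_r$ apply unchanged. The notation $O_P$ refers to the joint law of the data and of all posterior draws.

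**Theorem 3.** *Let $\Theta\subset\mathbb R^d$ be a convex body. Let $\varphi$ be a polynomial map from $\Theta$ to the probability vectors on a finite set, positive on the interior of $\Theta$. Assume that almost every $r$-cluster prior is $r$-identifiable and that $\kappa:=D-s\ge1$. Let $P$ be drawn from the posterior under $DP(\alpha,G)$, with $G$ uniform, given $N$ i.i.d. observations from $m(\mu)$. For almost every $r$-cluster prior $\mu$:*

*(i) If $\alpha<\kappa$, then $\rho(P)=O_P(N^{-1/2})$ and $W(P,\mu)=O_P(N^{-1/2})$.*

*(ii) If $\alpha>\kappa$ and $m(\mu)$ is in the relative interior of $\mathcal K$, then $1/\rho(P)=O_P(1)$.*

*Proof.* See Appendix C. □

The transition has a simple explanation. A measure with many sizeable atoms matches the $D$ moments to accuracy $\varepsilon$ with prior probability about $\varepsilon^D$. Placing $r$ atoms correctly has probability about $\varepsilon^s$, and leaving only mass $\varepsilon$ for the others costs a further factor $\varepsilon^\alpha$. The sparse explanation wins when $s+\alpha<D$. The work lies in excluding all the other, possibly degenerate, ways of matching the moments.

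Our main result concerns the mobility model of Section III.

**Theorem 4.** *Let $n\ge5$.*

*(i) Suppose that $L\ge n+3$ and $2\le r<r_-(n)$. For almost every $r$-cluster prior $\mu$ and all fixed $K,B\ge1$, CAMP as specified in Section IV-B is Bayes-consistent at $\mu$. If $K\ge2$, its error is $O_P(N^{-1/2})$.*

*(ii) Suppose that $L\ge n^2$ and $r>r_+(n)$. For every predictor, even one that knows $r$, the $r$-cluster priors at which it is Bayes-consistent form a null set.*

*Proof.* See Appendix D. □

For the $L=116$ locations of the Wi-Fi data in [1] and $n=5$, the two bounds are $r_-=1{,}391{,}706$ and $r_+=1{,}534{,}100$. The proof also shows that $r_+(n)<r_-(n+1)$ when $L\ge n^2$. In that range, if any predictor succeeds on a set of positive measure with length $n$, then CAMP succeeds almost everywhere with length $n+1$.

Some priors must be excluded in (i). Take $n+1$ equally spaced kernels on a generic segment, with weights $2^{1-n}\binom ni$. The even and the odd indices give two priors with the same law and different Bayes predictors.

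## VI. Concluding Remarks

For generic clustered populations, the limit on prediction from short trajectories is set by a count of parameters, and CAMP reaches this limit to first order in $L$. The identification gap can be positive while the limiting error of CAMP is zero.

Our results let $N$ grow with $L$, $n$ and $\mu$ fixed, and the constants depend on $\mu$. They do not bound the running time of the Gibbs sampler. The converse concerns predictive probabilities, so the most likely location alone might be recoverable beyond the threshold. Theorem 4 does not cover $n\le4$ or kernels confined to a sparse graph.

## Appendix

Constants $c,C>0$ may change from line to line, and never depend on $N$ or $\varepsilon$. We use the following fact several times.

**Rank fact.** If almost every $r$-cluster prior is $r$-identifiable, then $\xi\mapsto m(\xi)$ has rank $s$ outside a proper algebraic set. Otherwise, the constant rank theorem would give an open set of parameters, each lying on a curve along which $m$ is constant.

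### A. Proof of Lemma 1

We use [9, Theorem 1.5], restated for cones by means of Terracini's lemma.

> Let $X$ be an irreducible complex cone that spans its ambient space, and whose projectivization has a generically finite Gauss map. If the tangent spaces at $r+1$ generic points of $X$ are linearly independent, then a generic sum of $r$ points of $X$ has only one such decomposition, up to order.

Remove one location, and let $A$ be the set of the others. It contains $\ell=(L-1)(L-2)$ ordered pairs of distinct locations. Let $\mathcal S$ be the set of trajectories made of $n$ distinct locations of $A$. Then $r_-(n)=|\mathcal S|/\ell-\ell$.

For $a\in\mathbb C^\ell$, define $z(a)\in\mathbb C^{\mathcal S}$ by $z(a)_x=\prod_{t<n}a_{x_tx_{t+1}}$, and let $X$ be the Zariski closure of the image of $z$. This is an irreducible cone. It spans $\mathbb C^{\mathcal S}$ because the monomials are distinct. If $a$ has no zero entry, the tangent space at $z(a)$ is the coordinatewise product $z(a)U$, where $U$ is the space of functions $x\mapsto\sum_{t<n}c_{x_tx_{t+1}}$.

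*Step 1: if $z(a)U=z(a')U$, then $a$ and $a'$ are proportional.* Put $b=a/a'$, so that $z(b)U=U$. Let $y$ be a path of $n-2$ distinct locations of $A$, from $k$ to $l$. Let $i,i',j,j'$ be four other locations of $A$. Every $f\in U$ satisfies
$$f(i,y,j)-f(i,y,j')=f(i',y,j)-f(i',y,j').$$
Apply this to $f(x)=z(b)_x\mathbf 1\{x\text{ uses }(i,k)\}$, which belongs to $z(b)U=U$. The right side vanishes, so $b_{lj}=b_{lj'}$. Symmetrically, $b_{ik}=b_{i'k}$. Thus $b$ is constant along rows and along columns, and so it is constant.

It follows that $\dim X=\ell$ and that the Gauss map is generically injective.

*Step 2: independence of the tangent spaces.* We follow the argument of [8]. Let $T_0,T_1,\dots$ be tangent spaces at generic points, and put
$$d_k=\dim\big(T_0\cap(T_1+\dots+T_k)\big).$$
This sequence is nondecreasing and bounded by $\ell$.

Suppose that $d_k=d_{k+1}>0$. Adding one summand then leaves the intersection unchanged. By exchanging summands one at a time, we get
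$$T_0\cap(T_1+\dots+T_k)=T_0\cap(T_{k+1}+\dots+T_{2k}).$$
Let $F$ be the space of vectors that lie in the sum of $k$ tangent spaces for all $k$-tuples of points in some nonempty Zariski open set. Fixing $T_0,\dots,T_k$ in the last display shows that $F\ne0$.

The space $F$ is invariant under multiplication by each $z(a)$ with nonzero entries. Since the monomials are distinct, $F$ is spanned by coordinate vectors. It is also invariant under permutations of $A$, which act transitively on $\mathcal S$. Hence $F=\mathbb C^{\mathcal S}$, and $k\ell\ge|\mathcal S|$.

If $d_r>0$, two consecutive terms among $d_r,\dots,d_{r+\ell}$ are equal. This gives $(r+\ell-1)\ell\ge|\mathcal S|$, contradicting $r\le r_-(n)$. So $d_r=0$, and $T_0,\dots,T_r$ are independent.

*Step 3: conclusion.* Let $\nu=\sum_{j\le r}v_j\delta_{\eta_j}$ have the same law as $\mu$, with zero weights allowed. Then
$$\sum_jv_jz(\eta_j|_A)=\sum_jw_jz(\theta_j|_A).$$
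The blocks $\theta_j|_A$ range over an open subset of $\mathbb R^\ell$, so the cited theorem applies for almost every $\mu$. After reordering, $v_jz(\eta_j|_A)=w_jz(\theta_j|_A)$. In particular $\eta_j|_A$ has no zero off-diagonal entry, and by Step 1 it is proportional to $\theta_j|_A$.

This holds for each choice of the removed location. Generic kernels are pairwise non-proportional on the entries common to two blocks, so the reordering and the proportionality factors do not depend on that choice. Thus $\eta_j$ is proportional to $\theta_j$. Both are stochastic, so $\eta_j=\theta_j$, and then $v_j=w_j$. □

### B. Proof of Proposition 2

In this proof, constants depend only on $n$. Let $\mathcal Q$ be the span of the functions $\varphi_x$. It contains the constants. We construct a small set $Z$ in the interior of $\Theta$ such that
$$q\in\mathcal Q,\quad q\ge0\text{ on }\Theta,\quad q=0\text{ on }Z\quad\Longrightarrow\quad q=0. \tag{2}$$

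*Monomials.* Label the locations by $\mathbb Z_L$, and eliminate $\theta_{i,i+1}$ using the row sums. Every $q\in\mathcal Q$ is then a combination of monomials generated by walks of at most $n-1$ steps. A step from $i$ either contributes a variable $\theta_{ij}$ and moves to $j$ or to $i+1$, or contributes $1$ and moves to $i+1$. There are at most $CL^n$ such monomials.

Fix a nonconstant monomial $y$ and a variable $e$ dividing it. At most $CL^t$ of the monomials are divisible by $e$ and have exactly $t$ distinct variables absent from $y$. To see this, build the walk forwards and backwards from a step that contributes $e$. A step introducing a new variable has at most $2L$ options, and any other step has at most $C$.

*Colourings.* Colour the variables independently and uniformly with $a$ colours. Say that $y$ is *isolated* if no other monomial divisible by $e$ has the same multiset of colours. If the variables of $y$ get distinct colours, a competing monomial needs $t\ge1$ new variables, each with a colour used by $y$. So isolation fails with probability at most
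$$n^2/a+C\sum_{t\ge1}(nL/a)^t.$$
This is at most $1/2$ when $a=C'L$ with $C'$ large. By a union bound, there are $C\log L$ colourings such that every nonconstant monomial is isolated by one of them.

Each colouring defines a linear space, of dimension at most $a$, consisting of the points that are constant on colour classes. This space meets the interior of $\Theta$ at the uniform kernel. If the colouring isolates $y$ and $\partial q/\partial e$ vanishes on this space, then the coefficient of $y$ in $q$ is zero.

*Choice of $Z$.* In each of these spaces, take a simplex of full dimension contained in the interior of $\Theta$. Let $k=\lfloor(n-1)/2\rfloor$. On every face with at most $k$ vertices, choose at most $C$ points that determine polynomials of degree $n-1$ on that face. These points form $Z$, and $|Z|\le CL^k\log L$.

Let $q$ be as in (2). Its zeros in the interior of $\Theta$ are minima, so its gradient vanishes at each of them. Suppose that $q$ vanishes on all facets of a face with $j>k$ vertices. Its restriction to that face is then divisible by the squares of all $j$ barycentric coordinates. Since $2j>n-1$, the restriction is zero. By induction, $q$ and $\nabla q$ vanish on each simplex, and hence on each of the linear spaces. This proves (2).

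*Conclusion.* If $\mu$ charges every point of $Z$, then (2) rules out a proper supporting hyperplane of $\mathcal K$ at $m(\mu)$. So $m(\mu)$ is in the relative interior of $\mathcal K$, which is an open condition on $\mu$.

Now take any such $\mu$, and a trajectory $x$ of $n+1$ locations. The polynomial $P_\theta(x)$ has degree $n$, so it is not in $\mathcal Q$. Hence some finitely supported signed measure $\sigma$ annihilates $\mathcal Q$ but not $P_\theta(x)$. Since $m(\mu)$ is interior, for small $\eta>0$ there is a prior $\nu\ge\eta|\sigma|$ with law $m(\mu)$. The priors $\nu$ and $\nu+\eta\sigma$ have the same law and different Bayes predictors, so $\operatorname{gap}(\mu)>0$. □

### C. Proof of Theorem 3

The proof uses two lemmas, which need some preparation. Write $\Pi=DP(\alpha,G)$, $m_0=m(\mu)$ and
$$A_\varepsilon=\{P:|m(P)-m_0|\le\varepsilon\}.$$
For $M\subset E$, let $M^\varepsilon$ be its closed $\varepsilon$-neighbourhood in $E$.

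*The gamma process.* Take a Poisson process of points $(g,\theta)$ with intensity $\alpha g^{-1}e^{-g}dg\,G(d\theta)$. Put $S=\sum g$ and $Y=\sum g\varphi(\theta)$. Then $P=S^{-1}\sum g\delta_\theta$ has law $\Pi$ and is independent of $S$ [17], and $Y=S\,m(P)$. In particular, imposing $S\in[1,2]$ changes the probability of an event concerning $P$ by a fixed factor.

Let $S_t$ and $Y_t$ be the corresponding sums over the points with $g\le t$. The Poisson exponential formula gives
$$\mathbb P(\text{no weight exceeds }t)\le Ct^\alpha,\qquad \mathbb E\,e^{S_t/t}\le e^{2\alpha}. \tag{3}$$

We also use the multivariate Mecke formula [18, Theorem 4.4] and the Remez inequality [19]. The latter says that, for a nonzero polynomial $q$ of degree at most $k$ on a convex body in $\mathbb R^a$, the set $\{|q|\le u\sup|q|\}$ has relative volume at most $4au^{1/k}$.

*The $r$-cluster model.* The cone $\{t\,m(\xi):t>0,\ \xi\in\Omega_r\}$ has dimension at most $s+1<\dim E$. Let $p$ be a nonzero polynomial on $E$ of least degree vanishing on it. We may take $p$ homogeneous. By minimality, $\nabla p(m(\xi))\ne0$ for almost every $\xi$.

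By the rank fact, almost all of $\Omega_r$ is covered by the interiors of countably many closed balls $\Omega'$ on which $m$ is bi-Lipschitz and $\nabla p\circ m$ does not vanish. Fix one of them, and put
$$M=\{t\,m(\xi):t\in[1/2,2],\ \xi\in\Omega'\}.$$
This is a bi-Lipschitz image of a subset of $\mathbb R^{s+1}$. A covering argument gives, for every ball $B_t\subset E$ of radius $t\ge\varepsilon$,
$$\operatorname{vol}(M^\varepsilon\cap B_t)\le C\varepsilon^\kappa t^{s+1}. \tag{4}$$

For $y=t\,m(\xi)\in M$, the function $\theta\mapsto\nabla p(y)\cdot\varphi(\theta)$ is not identically zero, because $\varphi(\Theta)$ spans $E$. By Euler's identity, it has mean zero under the prior with parameter $\xi$. It is therefore nonconstant, and by compactness its oscillation satisfies
$$\operatorname{osc}_\theta\big(\nabla p(y)\cdot\varphi(\theta)\big)\ge c\qquad(y\in M). \tag{5}$$

**Lemma 5.** *Let $M'$ be a translate of $M$ or of $-M$. Let $0<t\le2$ and $u=\varepsilon/t$.*

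*(a) Suppose that $\alpha<\kappa$. Let $V$ be independent of the process, with $\sup_v\mathbb P(V+v\in M'^{\,\varepsilon})\le Cu^{\delta_0}$ for some $\delta_0>0$. Then $\mathbb P(V+Y_t\in M'^{\,\varepsilon})\le C'u^{\alpha+\delta}$, where $\delta>0$ depends only on $\alpha,\kappa,\delta_0$.*

*(b) If $\alpha>\kappa$, then $\mathbb P(Y_t\in M'^{\,\varepsilon})\le Cu^\kappa$.*

*Proof.* We may assume $u<1$. Fix $0<\alpha'<\alpha$. For a constant $\Lambda>1$, put $t_k=t\Lambda^{-k}$. The points with weight in the window $(t_{k+1},t_k]$ form a Poisson number of i.i.d. pairs, each with independent weight and location. The mean of this number is at least $\alpha(\log\Lambda-2)$.

Call a window *good* if it has at least $D+1$ points and the first $D+1$ vectors $\varphi(\theta)$ have determinant at least $\zeta$ in absolute value. This determinant is a nonzero polynomial, so it is almost surely nonzero. By choosing $\Lambda$ large and then $\zeta$ small, we ensure that each window is bad with probability at most $\Lambda^{-\alpha'}$. Windows are independent, so the index $J\ge0$ of the first good one satisfies $\mathbb P(J\ge k)\le\Lambda^{-\alpha'k}$.

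On $\{J=k\}$, condition on everything except the weights of those $D+1$ points. These weights are independent, with densities at most $C/t_k$. Their contribution to $Y_t$ thus has density at most $Ct_k^{-D-1}$ and lies in a ball of radius $Ct_k$. By (4),
$$\mathbb P(J=k,\ V+Y_t\in M'^{\,\varepsilon})\le C\Lambda^{-\alpha'k}(u\Lambda^k)^\kappa.$$
This bound is trivially true when $t_k<\varepsilon$. For (b), take $V=0$ and $\alpha'>\kappa$, and sum over $k$.

For (a), put $\gamma=\min\{1/2,\delta_0/(2\alpha)\}$, and let $k_0$ be the first index with $\Lambda^{-k_0}<u^{1-\gamma}$. Sum the last display over $k<k_0$. On $\{J\ge k_0\}$, condition on the process and use the hypothesis on $V$. The total is at most
$$Cu^{\alpha'+\gamma(\kappa-\alpha')}+Cu^{\alpha'(1-\gamma)+\delta_0}.$$
Both exponents exceed $\alpha$ when $\alpha'$ is close enough to $\alpha$. □

*A local bound.* Suppose that $\mu$ is $r$-identifiable, with parameter $\xi_0$ in the interior of $\Omega'$. Let $P\in A_\varepsilon$ have $\rho(P)\le\eta$, with $\varepsilon$ and $\eta$ small. Its $r$ largest atoms, renormalized, form a prior whose law is within $C(\varepsilon+\rho(P))$ of $m_0$. By compactness and identifiability, the parameter $\xi$ of this prior lies in $\Omega'$ after reordering. Hence
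$$|\xi-\xi_0|\le C(\varepsilon+\rho(P)). \tag{6}$$

Impose $S\in[1,2]$ and apply the Mecke formula to these $r$ points. They contribute $t\,m(\xi)\in M$ to $Y$, and their intensity is bounded in the coordinates $(t,\xi)$. The whole sum is within $C\varepsilon$ of $\sigma m_0$, for $\sigma$ in a grid of $C/\varepsilon$ points of $[1,2]$. Given $\sigma$ and the remaining points, the admissible $(t,\xi)$ have volume at most $C\varepsilon^{s+1}$. There are none unless the sum over the remaining points lies in $(\sigma m_0-M)^{C\varepsilon}$. Therefore, for all $h\ge0$,
$$\Pi(A_\varepsilon,\ h\le\rho\le\eta)\le C\varepsilon^s\sup_{\sigma\in[1,2]}\mathbb P\big(Y\in(\sigma m_0-M)^{C\varepsilon},\ h\le S\le2\eta\big). \tag{7}$$
The constants are uniform over small $\eta$.

**Lemma 6.** *Let $\alpha<\kappa$. For almost every $\mu$ there is $\delta>0$ such that, for all small $\varepsilon$ and all $h>0$,*
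$$c\varepsilon^{s+\alpha}\le\Pi(A_\varepsilon)\le C\varepsilon^{s+\alpha},\qquad \Pi(A_\varepsilon,\ \rho\ge h)\le C\varepsilon^{s+\alpha}(\varepsilon/h)^\delta.$$

*Proof.* *Lower bound.* Use the stick-breaking construction. Require the first $r$ atoms and the first $r-1$ weights to be within $c\varepsilon$ of those of $\mu$, and the $r$-th stick fraction to exceed $1-c\varepsilon$. This event implies $A_\varepsilon$ and has probability at least $c\varepsilon^{rd+(r-1)+\alpha}$.

*Large residual mass.* Fix $\eta>0$. If $\rho(P)\ge\eta$, then $r+1$ independent draws from $P$ are distinct with probability at least $\eta^r$. If also $S\in[1,2]$, the sum of $g_1\cdots g_{r+1}$ over tuples of distinct points is therefore at least $\eta^r$. The Mecke formula gives
$$\Pi\big(\operatorname{dist}(m(P),m(\Omega'))\le\varepsilon,\ \rho\ge\eta\big)\le C\eta^{-r}\,\mathbb P(V+Y_2\in M^{2\varepsilon}), \tag{8}$$
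where $V=\sum_{i\le r+1}g_i\varphi(\theta_i)$ and the pairs $(g_i,\theta_i)$ are uniform on $[0,2]\times\Theta$, independent of each other and of the process.

For fixed $v$, regard $p(V+v)$ as a polynomial in these pairs. Its part of top degree in the $g_i$ is $p(V)$, which does not depend on $v$. This part is nonzero, as we see from (5) by differentiating in $g_{r+1}$ at zero. By equivalence of norms, $\sup|p(V+v)|\ge c$ uniformly in $v$. Since $|p|\le C\varepsilon$ on $M^{2\varepsilon}$, the Remez inequality gives the hypothesis of Lemma 5(a). So (8) is at most $C_\eta\varepsilon^{\alpha+\delta}$.

For each $P$, the set of $\xi\in\Omega'$ with $|m(P)-m(\xi)|\le\varepsilon$ has volume at most $C\varepsilon^s$. Thus
$$\int_{\Omega'}\Pi\big(|m(P)-m(\xi)|\le\varepsilon,\ \rho\ge\eta\big)\,d\xi\le C_\eta\varepsilon^{s+\alpha+\delta}.$$
Divide by $\varepsilon^{s+\alpha+\delta/2}$ and sum over dyadic $\varepsilon\le1$. The resulting function of $\xi$ is integrable, hence finite almost everywhere. So, for almost every $\mu$ and every rational $\eta>0$,
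$$\Pi(A_\varepsilon,\ \rho\ge\eta)\le C_{\mu,\eta}\,\varepsilon^{s+\alpha+\delta/2}. \tag{9}$$

*Small residual mass.* We bound the probability on the right of (7). By (3), the largest weight $g$ of the process has density at most $Cg^{\alpha-1}$. Given $g$, we have $Y=g\varphi(\theta)+Y_g$ in law, with $\theta$ uniform and independent of $Y_g$.

Let $\varepsilon\le g\le2\eta$. Fix $v$ and put $y=\sigma m_0-v$. If $y-g\varphi(\theta)\in M^{C\varepsilon}$ for some $\theta$, then $y$ is within $Cg$ of a point $y_0\in M$. In that case, uniformly over $\Theta$,
$$p(y-g\varphi(\theta))=p(y)-g\,\nabla p(y_0)\cdot\varphi(\theta)+O(g^2).$$
By (5), this polynomial in $\theta$ has supremum norm at least $cg$ when $\eta$ is small. The Remez inequality shows that $V=g\varphi(\theta)$ satisfies the hypothesis of Lemma 5(a), with $t=g$ and radius $C\varepsilon$.

For $a\ge\varepsilon$, split according to whether $g>a$, and use (3) when $g\le a$. The probability in (7) is at most
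$$C\int_a^\infty g^{\alpha-1}(\varepsilon/g)^{\alpha+\delta}\,dg+Ca^\alpha e^{-h/a}.$$
For $h=0$, take $a=\varepsilon$ to obtain $C\varepsilon^\alpha$. For $\varepsilon\le h\le1$, take $a=\sqrt{\varepsilon h}$ to obtain $C\varepsilon^\alpha(\varepsilon/h)^{\delta/2}$. Adding (9) and decreasing $\delta$ proves both upper bounds. The case $h<\varepsilon$ follows from the bound on $\Pi(A_\varepsilon)$, and the case $h>1$ is empty. □

*Proof of Theorem 3.* From now on $\varepsilon=N^{-1/2}$. Let $\hat m$ be the empirical law of the observations. Since $|\hat m-m_0|=O_P(\varepsilon)$, we may work on the event $|\hat m-m_0|\le H\varepsilon$, with constants depending on $H$.

The likelihood is proportional to $\exp\{-N\,\mathrm{KL}(\hat m\,\|\,m(P))\}$. All entries of $m_0$ are positive, so for any fixed $H'$ and large $N$ this quantity is at least $c$ on $A_{H'\varepsilon}$. By Pinsker's inequality, it is at most $C\exp\{-c|m(P)-m_0|^2/\varepsilon^2\}$ everywhere. Hence, for any prior $\Pi$ and any $f\ge0$,
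$$\mathbb E_{\rm post}f\le\frac{C}{\Pi(A_{H'\varepsilon})}\sum_{R=1}^\infty e^{-cR^2}\,\mathbb E_\Pi[f;A_{R\varepsilon}]. \tag{10}$$
In all our applications, $f$ is bounded and the denominator is at least $N^{-C}$. The terms in which $R\varepsilon$ exceeds a fixed constant then contribute $O(e^{-cN})$.

For (i), Lemma 6 and (10) give
$$\mathbb P_{\rm post}(\rho\ge T\varepsilon)\le CT^{-\delta}+o(1),\qquad \mathbb E_{\rm post}|m(P)-m_0|\le C\varepsilon.$$
So $\rho(P)=O_P(\varepsilon)$. By (6), the $r$ largest atoms and their weights are within $O_P(\varepsilon)$ of those of $\mu$, and $W(P,\mu)=O_P(\varepsilon)$.

For (ii), combine (7), (3) and Lemma 5(b) with $t=2\eta$ to get
$$\Pi(A_\varepsilon,\ \rho\le\eta)\le C\varepsilon^s\eta^\alpha(\varepsilon/\eta)^\kappa=C\eta^{\alpha-\kappa}\varepsilon^D.$$
Since $m_0$ is interior, we can write $m_0=\sum_{i\le k}v_i\varphi(\vartheta_i)$ with positive weights and with vectors $\varphi(\vartheta_i)$ spanning $E$. With positive probability, the first $k$ stick-breaking atoms are near the $\vartheta_i$ and the remaining mass lies in a fixed small interval $[c/2,c]$. Condition on these atoms and on the remainder. The first $k$ weights have a density bounded below on their simplex. The affine map from these weights to $m(P)$ has rank $D$ uniformly, and it takes the value $m_0$ at a point near $(v_i)$.

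Thus $\Pi(A_\varepsilon)\ge c\varepsilon^D$, and (10) gives $\mathbb P_{\rm post}(\rho\le\eta)\le C\eta^{\alpha-\kappa}+o(1)$. This proves (ii). □

### D. Proof of Theorem 4

Theorem 3 handles the first round. The next lemma is deterministic, so it applies to the data-dependent priors of the later rounds. We keep $\varepsilon=N^{-1/2}$.

Let $\Theta_1,\dots,\Theta_r$ be the Voronoi cells of the atoms of $\mu$. Elementary coupling gives
$$W(P,\mu)\asymp\sum_j\Big(\int_{\Theta_j}|\theta-\theta_j|\,dP+|P(\Theta_j)-w_j|\Big). \tag{11}$$

**Lemma 7.** *Let $r\ge2$, and let $\mu$ be an $r$-identifiable $r$-cluster prior. For each $H$ there is $C$ such that the following holds for large $N$. If $W(G,\mu)\le H\varepsilon$, $1/N\le\alpha\le H$ and $|\hat m-m_0|\le H\varepsilon$, then for $\Pi=DP(\alpha,G)$,*
$$\Pi(A_{C\varepsilon})\ge N^{-C}\qquad\text{and}\qquad\mathbb E_{\rm post}W(P,\mu)\le C\varepsilon.$$

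*Proof.* The vectors $\varphi(\theta_j)$ are linearly independent, since otherwise the weights of $\mu$ could be changed without changing its law.

Write $P=\sum_jv_jP_j$, where $v_j=P(\Theta_j)$ and $P_j=P(\cdot\mid\Theta_j)$. Under $\Pi$, the vector $v$ is Dirichlet and independent of $(P_j)$. Since $\Gamma(a)\asymp1/a$ on $(0,H]$, its density is of order $\alpha^{r-1}$ on the set where all $v_j\ge w_j/2$. By (11), the variable $\Delta=\sum_jW(P_j,\delta_{\theta_j})$ has mean at most $C\varepsilon$. Requiring $\Delta\le2C\varepsilon$ and $|v-w|\le\varepsilon$ gives, for some constant $H'$,
$$\Pi(A_{H'\varepsilon})\ge c\,\alpha^{r-1}\varepsilon^{r-1}.$$
By (10), it now suffices to find a constant $b_0>0$ such that
$$\mathbb E_\Pi[W(P,\mu);A_b]\le C\alpha^{r-1}b^r\qquad(\varepsilon\le b\le b_0). \tag{12}$$

First consider $W(P,\mu)\le\eta$, for a small constant $\eta$. Then all $v_j\ge w_j/2$, and $\Delta$ is small enough for the vectors $m(P_j)$ to be uniformly linearly independent. Given such $(P_j)$, the event $A_b$ confines $v$ to a set of diameter $Cb$, on which $W(P,\mu)\le C(b+\Delta)$. This part contributes at most $C\alpha^{r-1}b^{r-1}(b+\varepsilon)$ to (12).

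Next consider $W(P,\mu)>\eta$ and $P\in A_{b_0}$, with $b_0$ small. By compactness and identifiability, $P$ is at distance at least $c$ from every measure with at most $r$ atoms. Fix a fine finite partition of $\Theta$ in which the $\theta_j$ are interior points of distinct cells, which we call central. Then at least $r+1$ cells have $P$-mass at least $c$. Central cells have $G$-mass at least $c$, and the other cells have $G$-mass at most $C\varepsilon$.

Fix $r+1$ cells of positive $G$-mass, $a$ of them central. Their relative masses form a Dirichlet vector, with parameters $\beta_i=\alpha G(\text{cell }i)$. This vector is independent of their total mass, of the normalized restrictions of $P$ to these cells, and of $P$ outside them. Where all its entries exceed $c$, its density is at most $C\prod_i\beta_i/\sum_i\beta_i$.

- If $a=0$, this density is at most $C(\alpha\varepsilon)^r$.
- If $a\ge1$, it is at most $C\alpha^r\varepsilon^{r+1-a}$. The laws of the restrictions to the central cells are uniformly linearly independent, because the cells are small. So, given everything else, $A_b$ confines the $a-1$ free central coordinates to a set of diameter $Cb$.

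In both cases, the probability that $A_b$ holds and all these cells have mass at least $c$ is at most $C\alpha^rb^r$. Summing over the choices of cells proves (12). □

*Proof of Theorem 4(i).* Lemma 1 applies to both $r$ and $r+1$. The rank fact for $r+1$ gives $\kappa\ge d+1>1=\alpha_1$, so Theorem 3(i) applies to the first round. We show by induction that, for each fixed $k\ge2$,
$$W(G_k,\mu)=O_P(\varepsilon),\qquad\alpha_k=O_P(1),\qquad\mathbb P(\alpha_k\ge1/N)\to1. \tag{13}$$
As before, we work on events where $|\hat m-m_0|\le H\varepsilon$ and where the bounds from the previous round hold with constant $H$.

Let $P_N=N^{-1}\sum_u\delta_{\theta^u}$. Given $P$ and the data, the kernels $\theta^u$ are independent, and the mean of $P_N$ has density $\sum_x\hat m_x\varphi_x(\theta)/m_x(P)$ with respect to $P$. When $P$ is near $\mu$, this density is $1+O(|\hat m-m(P)|)$. Each $P_N(\Theta_j)$ has conditional variance at most $1/N$. So (11) gives
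$$\mathbb E[W(P_N,\mu)\mid P,\text{data}]\le C\big(W(P,\mu)+\varepsilon\big). \tag{14}$$
This bound is trivial when $P$ is not near $\mu$. Observe also that $G_{k+1}$ in (1) is the average of the $B$ measures $\mathbb E[P_N\mid\mathcal C_b,\text{data}]$.

*The base measure after round 1.* Draw each partition jointly with its own $P$ and kernels. Theorem 3(i) and (14) give $W(P_N,\mu)=O_P(\varepsilon)$. The fraction of users outside the $r$ largest atoms of $P$ is also $O_P(\varepsilon)$.

These $r$ atoms and their weights converge to those of $\mu$, so each user joins each of them with probability bounded below. With probability tending to one, each of the corresponding clusters thus contains at least $cN$ transitions out of every location. Its posterior $G_1(\cdot\mid x^c)$ is then a product of Dirichlet laws with total variance at most $C/N$.

Given the partition, the kernel of each cluster is a draw from $G_1(\cdot\mid x^c)$. Coupling cluster by cluster gives $W(P_N,\mathbb E[P_N\mid\mathcal C_b,\text{data}])=O_P(\varepsilon)$. Since $B$ is fixed, $W(G_2,\mu)=O_P(\varepsilon)$.

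*The base measure after round $k\ge2$.* By convexity of $W(\cdot,\mu)$, (14) and Lemma 7, the conditional mean of $W(G_{k+1},\mu)$ is at most $C\varepsilon$.

*The concentration parameter.* In every round, $P_N\to\mu$ in probability. Since $r\ge2$, all $B$ partitions have at least two clusters with probability tending to one. Then (1) gives $\alpha_{k+1}\ge1/(1+\log N)\ge1/N$.

For the upper bound, regard $(\alpha_k,G_k)$ as fixed, and let $T$ be the number of clusters in the corresponding model. Under the prior, $T$ is a sum of independent Bernoulli variables with means $\alpha_k/(\alpha_k+i-1)$, so $\mathbb Ee^T\le N^C$. By Lemma 6 or Lemma 7, the marginal probability of the observed count vector $N\hat m$ is at least
$$(N+1)^{-|\mathcal X|}\,\mathbb E_\Pi\, e^{-N\,\mathrm{KL}(\hat m\|m(P))}\ge N^{-C}.$$
By exchangeability, the posterior of $T$ depends only on these counts. Hence $\mathbb P_{\rm post}(T>A\log N)\le N^{2C-A}$, which tends to zero for large $A$. The sum defining $\alpha_{k+1}$ in (1) is at least $\alpha_{k+1}\log(1+N/\alpha_{k+1})$, so $\alpha_{k+1}=O_P(1)$. This proves (13).

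*The prediction.* The numerator and denominator of $b_P(j\mid x)$ are integrals of polynomials, their ratio is at most one, and the denominator is positive at $\mu$. Therefore
$$|b_P(j\mid x)-b_\mu(j\mid x)|\le C\,W(P,\mu).$$
Take posterior means. For $K=1$, Theorem 3(i) and the boundedness of $W$ give an error $o_P(1)$. For $K\ge2$, (13) and Lemma 7 give an error $O_P(N^{-1/2})$. □

*Proof of Theorem 4(ii).* Every $\varphi_x$ is a linear combination of the functions $P_\theta(x')$ with $x'$ of length $n$. So
$$D+1\le L(L-1)^{n-1}=r_+(n)(d+1).$$
For $n\ge5$ and $L\ge n^2$,
$$r_-(n+1)\ge L^{n-1}\Big(1-\frac{n^2+3n-4}{2L}\Big)-L^2\ge\tfrac14L^{n-1}-L^2\ge r_+(n)+1.$$

Let $m^+(\xi)$ be the vector of integrals $\int P_\theta(x)\,d\mu$ over all trajectories $x$ of length $n+1$. By Lemma 1 at length $n+1$ and the rank fact, $m^+$ has generic rank greater than $D$ when $r=r_+(n)+1$. The same holds for larger $r$, since setting the extra weights to zero recovers a nonzero minor. The rank of $m$ is at most $D$.

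By the constant rank theorem, almost every point of $\Omega_r$ therefore has a coordinate box in which $m$ does not depend on the first coordinate, while some entry of $m^+$ is strictly monotone in it.

Fix a predictor. The parameters at which it is Bayes-consistent form a Borel set. If two of them have the same $m$, they generate identically distributed data. They must then have the same Bayes predictor at every trajectory of length $n$, and hence the same $m^+$. So this Borel set meets each segment in the first coordinate direction in at most one point. By Fubini's theorem it is null in each box, and countably many boxes cover almost all of $\Omega_r$. □
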